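# Sample complexity under potential-based shaping: Matching bounds and application to rough potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Potential-based shaping leaves optimal policies unchanged. This paper determines how much it can shorten learning when there are too many states to tabulate. To each environment and potential we attach a *decoy number*, which for deterministic, unregularized problems counts nodes that A\* must expand. Given a potential that does not underestimate the optimal value, and any finite class $\Pi$ containing a near-optimal policy, a near-optimal policy can be learned in a number of episodes linear in the decoy number and polynomial in the horizon, the number of actions, the inverse accuracy and $\ln|\Pi|$. No simulator, value-function class or structural assumption on the dynamics is needed. Conversely, for every environment and every consistent potential, some such class requires that many episodes, up to polynomial factors and small changes in accuracy and potential. As a consequence, rough potentials make stochastic problems polynomially learnable. With an entropy bonus at temperature $\tau$, overestimating by at most $B$ costs a factor $e^{B/\tau}$, however long the horizon, and this factor cannot be improved.

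## 1 Introduction

A shaping reward is supplied in order to make learning faster. [Ng et al., 1999] identified the shaping rewards that are always safe: the differences of a potential function $\Phi$. They recommended choosing $\Phi$ close to the optimal value function $V^*$, and found experimentally that crude choices also help. This leaves a basic question: Given a particular imperfect potential, how many episodes does learning take?

For deterministic search, the corresponding question has a classical answer. A\* expands the nodes at which the heuristic promises more than the best solution delivers [Hart et al., 1968]. If the heuristic is consistent, every correct algorithm must expand those nodes too [Dechter and Pearl, 1985].

We know of no comparable result for reinforcement learning in large stochastic environments. The existing guarantees are of three kinds:

- *Tabular bounds* use a potential, or similar advice, to reduce the set of states and actions that must be explored [Asmuth et al., 2008, Strehl et al., 2009, Golowich and Moitra, 2022, Gupta et al., 2022]. They grow with the number of states that remain.

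- *Short-horizon methods* trust the potential in place of the distant future [Singh and Yee, 1994, Cheng et al., 2021]. They apply to large problems, but an error of $B$ in the potential can cost $B$ at each of the $H$ steps, however much data is collected.

- *Backtracking samplers* correct the errors of an approximate regularized value function in polynomial time [Sinclair and Jerrum, 1989, Rohatgi et al., 2025]. They rely on deterministic transitions and on returning to earlier states.

Without advice, finding the best policy in a class $\Pi$ takes about $A^H\ln|\Pi|$ episodes when there are $A$ actions [Kearns et al., 1999]. Polynomial bounds have required special structure in the dynamics or the class [Jiang et al., 2017, Xie et al., 2023, Jia et al., 2023].

To see what must change in the A\* picture, consider an agent that receives a fresh random observation at every step. No history is seen twice, and none is likely enough to matter by itself. What can mislead the agent is a *set* of histories that some policy reaches often, and on which the potential promises too much. We call such a set a decoy. It turns out that the cost of learning is the least total weight that must be spread over histories so that every decoy receives weight one.

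Section 2 defines this quantity, and Section 3 proves that it governs learning. Section 4 bounds it for rough potentials. Section 5 relates the method to earlier algorithms and states its limits.

## 2 Preliminaries

### 2.1 Definitions

An **environment** has a finite or countable set of states, some of them terminal, and $A\ge2$ actions. An episode starts in a random nonterminal state and reaches a terminal state after at most $H$ actions. A **history** of length $t$ is $h=(s_0,a_1,s_1,\dots,a_t,s_t)$, and $h^-$ is $h$ without its last action and state. A history is **interior** if $t\ge1$ and $s_t$ is nonterminal.

The distribution of the next state may depend on the whole history and the action, and the reward is a function of the resulting history. This includes MDPs and partially observable problems. Random rewards can be recorded in the state.

A **policy** gives action probabilities $\pi(a|h)$. We write $\pi(h)$ for the product of these probabilities along $h$, and $P(h)$ for the product of the environment's initial and transition probabilities. Thus $\pi$ passes through $h$ with probability $P(h)\pi(h)$. A learner can compute $\pi(h)$ but does not know $P(h)$. Histories with $P(h)=0$ are ignored.

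Fix a **temperature** $\tau\ge0$. At each step a policy earns the reward plus $\tau\,\mathrm{Ent}(\pi(\cdot|h))$, where Ent is entropy in nats. The ordinary objective is $\tau=0$. A KL penalty towards a reference policy $\mu$ is obtained by adding $\tau\ln\mu(a|h)$ to the reward.

Let $J(\pi)$ be the expected total earnings and $J^*$ their maximum. A policy is **$\varepsilon$-optimal** if $J(\pi)\ge J^*-\varepsilon$. Let $V^*(h)$ be the optimal value from $h$ onwards, and let $Q^*(h,a)=\mathrm E[r+V^*(h')\mid h,a]$, where $h'$ is the next history. The one-step loss of $\pi$ is

$$\rho_\pi(h)=V^*(h)-\sum_a\pi(a|h)Q^*(h,a)-\tau\,\mathrm{Ent}(\pi(\cdot|h))\ \ge\ 0 .$$

When $\tau>0$, the optimal policy is $\pi^*(a|h)=e^{(Q^*(h,a)-V^*(h))/\tau}$, and $\rho_\pi(h)=\tau\,\mathrm{KL}(\pi(\cdot|h)\,\|\,\pi^*(\cdot|h))$.

### 2.2 Shaping Potentials and Decoys

A **potential** $\Phi$ is a real function of histories that vanishes on terminal ones. Shaping adds $\Phi(h')-\Phi(h)$ to each reward. The **excess** of the potential is $\Gamma=\Phi-V^*$. We call $\Phi$ **admissible** if $\Gamma\ge0$, and **consistent** if

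$$\Phi(h)\ \ge\ \sum_a x_a\,\mathrm E[r+\Phi(h')\mid h,a]+\tau\,\mathrm{Ent}(x)$$

for every nonterminal $h$ and action distribution $x$. By backward induction, consistency implies admissibility. We write $\Phi+\zeta$ for the potential raised by $\zeta$ on all nonterminal histories. Any potential with a known error bound becomes admissible when raised by that bound.

The **score** $G_\pi(h)$ is the earnings of $\pi$ along $h$, plus $\Phi(h)$. Apart from the initial potential, it is the shaped return so far. A **task** is an environment together with a potential, normalized so that $G_\pi(h)\in[0,1]$ for all $\pi$ and $h$.

Given a set $E$ of interior histories, imagine cutting the episode when it first enters $E$ and paying out the potential. Let $h_E$ be the history at which the episode is cut, or the terminal history if it never enters $E$. Define

$$J_E(\pi)=\mathrm E_\pi[G_\pi(h_E)],\qquad p_E(\pi)=\Pr\nolimits_\pi[h_E\in E].$$

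The quantity "earnings so far plus $V^*(h)$" is a conditional expectation of a final score. It therefore lies in $[0,1]$, which also gives $|\Gamma|\le1$. In one step it decreases in expectation by $\rho_\pi(h)$. Summing over the proper prefixes of $h_E$ gives

$$J_E(\pi)=J^*-\mathrm E_\pi\Big[\sum_{h\prec h_E}\rho_\pi(h)\Big]+\mathrm E_\pi[\Gamma(h_E)].\tag{1}$$

Note that $J_\emptyset=J$. For admissible $\Phi$, Equation (1) and the range of the scores imply

$$J(\pi)\le J_E(\pi)\le J(\pi)+p_E(\pi).\tag{2}$$

We call $E$ an **$\varepsilon$-decoy** if some policy, its **witness**, has $J_E(\pi)\ge J^*+\varepsilon$. The **decoy number** is

$$D_\varepsilon(\Phi)=\inf\Big\{\sum_h m(h)\ :\ m\ge0,\ \ \sum_{h\in E}m(h)\ge1\text{ for every $\varepsilon$-decoy }E\Big\},\tag{3}$$

where $m$ ranges over weightings of the interior histories. For $\Phi+\zeta$, the decoy condition reads $J_E(\pi)+\zeta p_E(\pi)\ge J^*+\varepsilon$.

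Two cases help to interpret (3). Suppose the environment is deterministic and $\tau=0$. Each interior history with score at least $J^*+\varepsilon$ is then a decoy by itself, and every decoy contains one. So $D_\varepsilon$ counts these histories, as in the analysis of A\*.

In general, if $\Phi$ is admissible and $0\le\zeta\le1$, then by (2) a witness enters its decoy with probability at least $\varepsilon/2$. Hence $m=2P/\varepsilon$ is feasible, and $D_\varepsilon(\Phi+\zeta)\le2HA^H/\varepsilon$, whatever the number of states.

A **learner** is given $H,A,\tau$, its accuracy parameters and a finite policy class $\Pi$. It runs episodes from the start, observing states, rewards and values of $\Phi$. It decides for itself when to stop, and then returns a policy.

## 3 Main results

A learner that never sees a history twice needs a substitute for visit counts. Suppose it has chosen policies $\pi_0,\dots,\pi_{k-1}$, where $\pi_0$ picks actions uniformly. Put

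$$C_k(h)=\sum_{j<k}\pi_j(h),\qquad E_k(\pi)=\{h\text{ interior}:\ \pi(h)>C_k(h)\}.$$

Until it enters $E_k(\pi)$, a policy $\pi$ can be evaluated by importance sampling from the earlier policies. At that point we let the potential stand in for the rest of the episode.

These sets overlap very little. Write $L=H\log_2A$. For any sequence $\pi_1,\pi_2,\dots$,

$$\text{each history belongs to at most $L$ of the sets }E_k(\pi_k).\tag{4}$$

Indeed, $C_1(h)\ge A^{-(H-1)}$ for interior $h$. If $h\in E_k(\pi_k)$, then $C_k(h)<1$ and $C_{k+1}(h)>2C_k(h)$. So $l$ memberships force $2^{l-1}<A^{H-1}$, and $l\le L$.

Property (4) limits how often a learner can be drawn to a decoy. It also limits how many decoys one episode can rule out. These two uses give the two halves of the theorem.

**Theorem 1** *Let $\varepsilon,\zeta\in(0,1]$ and $\delta\in(0,1/2)$, and put $\theta=\varepsilon\zeta/14$.*

- *(Sufficiency) There is a learner with the following guarantee, for every task with admissible $\Phi$ and every finite $\Pi$ containing a $\theta$-optimal policy. With probability at least $1-\delta$, it returns an $\varepsilon$-optimal member of $\Pi$ after*
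$$O\!\left(\frac{HAd}{\theta^2}\Big(\frac{L\,D}{\theta}+\frac d{\theta^2}\Big)\right)$$
*episodes, where $D=D_\theta(\Phi+\zeta)$ and $d=\ln\frac{|\Pi|HA(1+D)}{\theta\delta}$. It does not need to know $D$.*

- *(Necessity) For every task with consistent $\Phi$, there is a class $\Pi$ containing an optimal policy, with $\ln|\Pi|\le H\ln A$, for which the following holds. Suppose a learner returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ on every task that has a consistent potential and an optimal policy in $\Pi$. Then on the given task, with probability at least $1-2\delta$, it uses more than*
$$\frac{\varepsilon\,D_{4\varepsilon}(\Phi)}{H^2L}-\frac2\varepsilon$$
*episodes. This holds even if it may return policies outside $\Pi$.*

The lower bound applies to each individual task, and not just to the hardest task with a given decoy number. It is proved in Appendix A.

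**Proof (of sufficiency):** The learner works in phases $K=1,2,4,\dots$. Phase $K$ uses

$$\Lambda=\ln\frac{16K^2|\Pi|}{\delta},\qquad \eta=\frac{3\Lambda}{\theta K},\qquad n=\Big\lceil\frac{9HA\Lambda}{\theta^2}\Big\rceil,$$

and is skipped unless $\eta\le\theta$. Each phase starts afresh from the uniform policy $\pi_0$. For $k=1,\dots,K$ it does the following.

1. Draw $\pi_k\in\Pi$ from the distribution $w_k(\pi)\propto\exp\big(-\eta\sum_{1\le j<k}\hat\ell_j(\pi)\big)$.

2. Run $\pi_k$ for $n$ episodes. Record the average earnings $\hat J_k$ and the fraction $\hat p_k$ of episodes that enter $E_k(\pi_k)$.

3. Run $n$ exploratory episodes. In each, choose $j\in\{0,\dots,k-1\}$ and $t\in\{1,\dots,H\}$ uniformly, follow $\pi_j$ for $t-1$ steps, and then take a uniform action. Let $h$ be the resulting history of length $t$. For each $\pi\in\Pi$, set
$$X(\pi)=kHA\,\frac{\pi(h)}{C_k(h^-)}\,\big(1-G_\pi(h)\big)$$
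if $h$ is terminal or in $E_k(\pi)$, and no proper prefix of $h$ is in $E_k(\pi)$. Otherwise, or if the episode ended before step $t$, set $X(\pi)=0$. Let $\hat\ell_k(\pi)$ be the average of the $n$ values of $X(\pi)$.

If $\frac1K\sum_k\hat p_k\le\varepsilon/2$ at the end of the phase, the learner stops and returns the $\pi_k$ with the largest $\hat J_k$.

*The estimates.* An exploratory episode produces $h$ with probability $P(h)C_k(h^-)/(kHA)$. Given the earlier rounds, the mean of $X(\pi)$ is therefore

$$\ell_k(\pi)=1-J_{E_k(\pi)}(\pi)\in[0,1].$$

Whenever $X(\pi)\ne0$, we have $\pi(h)\le\pi(h^-)\le C_k(h^-)$. The second inequality holds because $h^-$ either has length zero, or is interior and outside $E_k(\pi)$. So with $b=KHA$,

$$0\le X\le b,\qquad \mathrm E X^2\le b,\qquad \mathrm E\hat\ell_k^2\le1+b/n,\qquad \eta b/n\le\theta/3 .$$

*The chosen policies look nearly optimal.* Let $\pi^\circ\in\Pi$ be $\theta$-optimal. Put $Z_k=\sum_\pi w_k(\pi)e^{-\eta\hat\ell_k(\pi)}$ and $\bar\ell_k=\sum_\pi w_k(\pi)\ell_k(\pi)$. We use $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and apply $e^y\le1+y+y^2$ for $y\le1$ to each of the $n$ independent samples. Given the earlier rounds, this yields

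$$\mathrm E Z_k\le\exp\Big(-\eta\bar\ell_k+\frac{\eta^2}2\Big(1+\frac bn\Big)\Big),\qquad
\mathrm E e^{\eta\hat\ell_k(\pi^\circ)}\le\exp\Big(\eta\ell_k(\pi^\circ)+\frac{\eta^2b}n\Big).$$

Divide each variable by its bound, multiply over $k$, and apply Markov's inequality. Except with probability $2e^{-\Lambda}$,

$$\sum_k\ln Z_k\le-\eta\sum_k\bar\ell_k+\frac{K\eta^2}2\Big(1+\frac bn\Big)+\Lambda,$$

$$\eta\sum_k\hat\ell_k(\pi^\circ)\le\eta\sum_k\ell_k(\pi^\circ)+\frac{K\eta^2b}n+\Lambda .$$

The product of the $Z_k$ telescopes, so $\sum_k\ln Z_k\ge-\ln|\Pi|-\eta\sum_k\hat\ell_k(\pi^\circ)$. Combining the three inequalities,

$$\frac1K\sum_k\big(\bar\ell_k-\ell_k(\pi^\circ)\big)\le\frac{3\Lambda}{\eta K}+\frac\eta2+\frac{3\eta b}{2n}\le2\theta .$$

Since $K\theta^2\ge3\Lambda$, the Azuma–Hoeffding inequality gives $\frac1K\sum_k(\ell_k(\pi_k)-\bar\ell_k)\le\theta$ except with probability $e^{-\Lambda}$. By (2), $1-\ell_k(\pi^\circ)\ge J^*-\theta$ in every round. Write $E_k=E_k(\pi_k)$, $U_k=J_{E_k}(\pi_k)$ and $p_k=p_{E_k}(\pi_k)$. We conclude that

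$$\frac1K\sum_kU_k\ \ge\ J^*-4\theta.\tag{5}$$

By Hoeffding's inequality, all the $\hat J_k$ and $\hat p_k$ are within $\theta$ of $J(\pi_k)$ and $p_k$, except with probability $4Ke^{-\Lambda}$. The total failure probability of the phase is at most $7Ke^{-\Lambda}\le\delta/(2K)$, which sums to at most $\delta$ over the phases. Assume from now on that no failure occurs.

*The answer is correct.* If the learner stops, the average of the $p_k$ is at most $\varepsilon/2+\theta$. By (2) and (5), some $\pi_k$ has $J(\pi_k)\ge J^*-5\theta-\varepsilon/2$. Selecting by $\hat J_k$ loses at most $2\theta$ more. Since $7\theta\le\varepsilon/2$, the returned policy is $\varepsilon$-optimal.

*The learner stops in time.* Let $m$ be feasible in the definition of $D=D_\theta(\Phi+\zeta)$. By (4), the number of rounds in which $E_k$ is a $\theta$-decoy for $\Phi+\zeta$ is at most

$$\sum_k\sum_{h\in E_k}m(h)\le L\sum_hm(h).$$

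There are thus at most $LD$ such rounds. In them $U_k+\zeta p_k\le2$, and in all other rounds $U_k+\zeta p_k<J^*+\theta$. Once $K\ge2LD/\theta$, it follows that

$$\frac1K\sum_k(U_k+\zeta p_k)\le J^*+2\theta .$$

Subtracting (5), the average of the $p_k$ is at most $6\theta/\zeta$. The average of the $\hat p_k$ is then at most $7\theta/\zeta=\varepsilon/2$, and the learner stops.

The first phase with both $\eta\le\theta$ and $K\ge2LD/\theta$ has $K=O(LD/\theta+d/\theta^2)$ and $\Lambda=O(d)$. A phase uses $2nK$ episodes, and summing over the phases gives the stated bound. $\square$

With an entropy bonus, the shift $\zeta$ can be removed, so that both halves of the theorem concern the same potential.

**Corollary 2** *If $\tau>0$ and $\Phi$ is admissible, then*

$$D_\theta(\Phi+\tau/8)\le D_{\theta/2}(\Phi)+16H/\theta .$$

*Hence the sufficiency bound holds with $\theta=\varepsilon\tau/112$ and with $D$ replaced by the right-hand side.*

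**Proof:** The normalization forces $\tau\ln A\le1$, so $\zeta=\tau/8$ is allowed. Let $E$ be a $\theta$-decoy for $\Phi+\zeta$ with witness $\nu$, and put $p=p_E(\nu)$. By (2), $p\ge\theta/2$. If $p_E(\pi^*)>p/8$, then $E$ receives weight at least one from $m(h)=16P(h)\pi^*(h)/\theta$, whose total is at most $16H/\theta$.

Otherwise, let $\bar\pi$ be the policy with $\bar\pi(h)=(\nu(h)+\pi^*(h))/2$. The expected entropy collected by any policy $\pi$ before $h_E$ is $-\mathrm E_\pi\ln\pi(h_E)$. Therefore

$$J_E(\bar\pi)=\tfrac12J_E(\nu)+\tfrac12J_E(\pi^*)+\tfrac\tau2\big(\mathrm{KL}(\nu\|\bar\pi)+\mathrm{KL}(\pi^*\|\bar\pi)\big),$$

where the divergences are between the laws of $h_E$. For any distributions $u,v$ and event $S$,

$$\mathrm{KL}(u\|v)\ge\sum(\sqrt u-\sqrt v)^2\ge\big(\sqrt{u(S)}-\sqrt{v(S)}\big)^2 .$$

Taking $S=\{h_E\in E\}$ gives $\mathrm{KL}(\pi^*\|\bar\pi)\ge(\sqrt{p/2}-\sqrt{p/8})^2=p/8$. Thus

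$$J_E(\bar\pi)\ge\tfrac12(J^*+\theta-\zeta p)+\tfrac12J^*+\tau p/16=J^*+\theta/2,$$

and $E$ is a $\theta/2$-decoy for $\Phi$. Adding $m$ to any weighting that is feasible for those decoys proves the claim. $\square$

**Remark 1 (Ties):** At $\tau=0$ the shift cannot simply be dropped. Take a deterministic tree with reward 1 at a single hidden leaf, with $\Phi=1$ at all nonterminal histories, and with $\Pi$ the set of all action sequences. There are no decoys for $\Phi$, yet finding the leaf takes $\Omega(A^H)$ episodes in the worst case. The shift counts the histories that tie with the optimum, which also need separate treatment in the theory of A\*.

**Remark 2 (Underestimates):** The proof of sufficiency needs admissibility only to ensure $J_E(\pi^\circ)\ge J^*-\theta$ for all $E$. By (1), it is enough that the suboptimality of $\pi^\circ$, plus the expected largest value of $\max(V^*-\Phi,0)$ along an episode of $\pi^\circ$, is at most $\theta$.

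**Remark 3 (Computation):** The learner keeps a weight for each policy. A variant needs only an optimizer over $\Pi$. In round $k$, use $O(kHA\theta^{-2}\ln(k|\Pi|/\delta))$ episodes in Steps 2 and 3, so that by Bernstein's inequality all estimates are within $\theta$. Perform Step 3 first, let $\pi_k$ minimize $\hat\ell_k$, and return it as soon as $\hat p_k\le\varepsilon/2$. Now $U_k\ge J^*-3\theta$ in every round, so the answer is $\varepsilon$-optimal. Any round whose $E_k$ is not a decoy has $\zeta p_k<4\theta$ and ends the run. This variant calls the optimizer at most $LD+1$ times, and its episode count is quadratic in $D$.

## 4 Applications

To apply Theorem 1, one only has to exhibit a weighting $m$. The learner never needs to know it. We do this for the regularized and the ordinary objective. Below, "poly" is a fixed polynomial in $H$, $A$, $1/\varepsilon$, $\ln|\Pi|$, $\ln(1/\delta)$, and $1/\tau$ or $1/\Delta$ as appropriate. It absorbs the logarithm of $D$, since $D\le2HA^H/\theta$.

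**Corollary 3** *Let $\tau>0$, let $\Phi$ be admissible, and let $\Pi$ contain an $(\varepsilon\tau/112)$-optimal policy. Put*

$$\kappa=\mathrm E_{\pi^*}\Big[\sum_{h}e^{(\Phi(h)-V^*(h))/\tau}\Big],$$

*where the sum is over the interior histories of the episode. Then $(1+\kappa)\cdot\mathrm{poly}$ episodes suffice to learn an $\varepsilon$-optimal policy with probability at least $1-\delta$. In particular, if $\Phi\le V^*+B$, then $e^{B/\tau}\cdot\mathrm{poly}$ episodes suffice.*

**Proof:** Let $E$ be an $\alpha$-decoy with witness $\nu$. By the chain rule, the sum of losses in (1) has expectation $\tau\,\mathrm{KL}(\nu\|\pi^*)$, taken between the laws of $h_E$. The Gibbs inequality $\mathrm E_uf-\mathrm{KL}(u\|v)\le\ln\mathrm E_ve^f$ gives

$$\alpha\le\tau\ln\mathrm E_{\pi^*}e^{\Gamma(h_E)/\tau}\le\tau\sum_{h\in E}P(h)\pi^*(h)e^{\Gamma(h)/\tau}.$$

The last step uses $\ln x\le x-1$ and the fact that $\Gamma$ vanishes on terminal histories. So $m=(\tau/\alpha)P\pi^*e^{\Gamma/\tau}$ is feasible, and $D_\alpha(\Phi)\le\tau\kappa/\alpha$. Now apply Corollary 2. $\square$

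The potential may thus be wrong at every state by several times the temperature, or even by $O(\tau\ln H)$, and learning remains polynomial. Its errors affect the number of episodes but put no floor under the final loss. They may also be much larger on histories that the optimal policy rarely visits, since $\kappa$ is an average.

For $\tau=0$, define the **regret** of a history as the sum of $V^*-Q^*$ over the actions taken along it. Call an interior history **$\zeta$-promising** if its regret is less than $\Gamma(h)+\zeta$. Let $N_\zeta$ be the sum of $P(h)$ over these histories. This is the expected number of promising nodes in a random tree with one sampled successor per action, the trajectory tree of [Kearns et al., 1999]. It counts choices of actions and averages over chance outcomes.

**Corollary 4** *Let $\tau=0$ and let $\Phi$ be admissible. Then $D_\theta(\Phi+\zeta)\le2N_\zeta/\theta$.*

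*Suppose further that $\Phi\le V^*+B$, and that at every nonterminal history all actions but one have $V^*-Q^*\ge\Delta>0$. If $\Pi$ contains an $(\varepsilon\Delta/14)$-optimal policy, then $(HA)^{\lceil B/\Delta\rceil}\cdot\mathrm{poly}$ episodes suffice to learn an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

**Proof:** Let $E$ be a $\theta$-decoy for $\Phi+\zeta$ with witness $\nu$. By (1),

$$\theta\le\mathrm E_\nu\big[\Gamma(h_E)+\zeta\mathbf 1\{h_E\in E\}-\mathrm{regret}(h_E)\big].$$

The quantity in brackets is at most 2, and is positive only at promising histories in $E$. Since $\nu(h)\le1$, the weighting $2P(h)/\theta$ on promising histories is feasible.

For the second claim take $\zeta=\Delta$, which is at most 1 by the normalization. A promising history then contains at most $j=\lceil B/\Delta\rceil$ suboptimal actions. Number the suboptimal actions at each history from 1 to $A-1$. There are at most $(1+H(A-1))^j\le(HA)^j$ ways to specify the times and numbers of at most $j$ deviations. Each specifies a deterministic policy, whose interior histories have total $P$-weight at most $H$. Hence $N_\Delta\le H(HA)^j$, and Theorem 1 applies. $\square$

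These corollaries give a quantitative basis for subgoal potentials. If a potential prices the remaining subgoals correctly and errs only within the current stage, then $B$ is the error of a single stage. The exponent in both bounds is then independent of the number of stages.

Neither dependence on $B$ can be substantially improved. Take a deterministic $A$-ary tree of depth $H\ge2$ with the consistent potential $\Phi=V^*+B$, and parameters small enough to satisfy the normalization.

- Let all rewards be zero, let $4\varepsilon\le\tau\ln2$, and let $B=\tau\ln(1+A^j)$ for some $1\le j<H$. Cutting at a single history of length $j$ raises the optimal value by $\tau\ln(1+A^{-j}(e^{B/\tau}-1))=\tau\ln2$. Each such history is a decoy, so $D_{4\varepsilon}\ge A^j=e^{B/\tau}-1$.

- Let $\tau=0$, and let one action pay $\Delta$ while the others pay zero. For $B\ge4\varepsilon$, each interior history with $j=\lfloor(B-4\varepsilon)/\Delta\rfloor$ unpaid actions is a decoy. So $D_{4\varepsilon}\ge\binom{H-1}j(A-1)^j$.

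- Let $\tau=0$ and let all rewards be zero. For $B\ge4\varepsilon$, every interior history is a decoy, so $D_{4\varepsilon}\ge A^{H-1}$.

Theorem 1 turns each of these into a lower bound on learning. The last example shows that with neither an entropy bonus nor an action gap, an error of $4\varepsilon$ can already leave the problem exponentially hard.

## 5 Discussion and Conclusions

The learner is built from familiar parts. Assigning an optimistic value to whatever is unfamiliar is the idea of R-max [Brafman and Tennenholtz, 2002], and [Asmuth et al., 2008] used an admissible potential for that value. Truncated importance sampling from past policies is combined with optimism in [Papini et al., 2019] and [Amortila et al., 2024]. Property (4) is related to the counting argument of [Xie et al., 2023], and the weights are those of Exp4 [Auer et al., 2002]. A moment condition like the bound on $\kappa$ appears for deterministic generation in [Rohatgi et al., 2025], and the count in Corollary 4 is that of limited discrepancy search [Harvey and Ginsberg, 1995]. The contributions here are the decoy number, the proof that it is both sufficient and necessary, and the resulting polynomial bounds for arbitrary stochastic dynamics.

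The results have several limits. They count episodes, and optimizing over $\Pi$ may be computationally hard. The upper bound at accuracy $\varepsilon$ is matched by the lower bound at accuracy of order $\varepsilon\zeta$. The lower bound requires consistency, as does the corresponding theorem for A\*, and it holds for a suitable small class rather than for every class. It also concerns learners that must be correct when the dynamics can depend on the whole history. A learner told that the problem is a small MDP can do better. Finally, unlike policy invariance, our guarantee depends on the potential not seriously underestimating the value along a good policy.

Within these limits, the theorem gives a criterion for designing potentials. A potential is good when the places at which it promises more than the optimum can be hit with little total weight. Under an entropy bonus, it is enough to remain admissible while keeping $\kappa$ small. Whether such potentials can be learned across related tasks is a natural next question.

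## Appendix A: Proof of necessity

Write $D=D_{4\varepsilon}(\Phi)$. We first show that a large decoy number yields many decoys with little overlap.

**Lemma 5** *For every positive integer $K<2\varepsilon D/H$, there are $2\varepsilon$-decoys $F_1,\dots,F_K$ such that every episode enters at most $HL$ of them.*

**Proof (Lemma 5):** Let $\pi_0$ be uniform, and suppose $\pi_0,\dots,\pi_{k-1}$ have been chosen, where $k\le K$. The weighting $m(h)=P(h)C_k(h)/(2\varepsilon)$ has total at most $kH/(2\varepsilon)<D$, so it is not feasible in (3). Some $4\varepsilon$-decoy $E$ therefore satisfies

$$\sum_{h\in E}P(h)C_k(h)<2\varepsilon .$$

Let $\pi_k$ be its witness, and put $F_k=E\cap E_k(\pi_k)$.

The sets $E$ and $F_k$ cut an episode differently only if it passes through $E\setminus F_k$. On that set $\pi_k(h)\le C_k(h)$, so under $\pi_k$ this has probability less than $2\varepsilon$. Since scores lie in $[0,1]$,

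$$J_{F_k}(\pi_k)\ge J_E(\pi_k)-2\varepsilon\ge J^*+2\varepsilon .$$

Finally, an episode has at most $H$ interior histories, and by (4) each lies in at most $L$ of the $F_k$. $\square$

**Proof (of necessity):** If $2\varepsilon D/H\le1$, the claimed bound is negative, and $\Pi$ may consist of one optimal policy. Otherwise, apply Lemma 5 with $K=\lceil2\varepsilon D/H\rceil-1$.

Let $M$ be the given task. For each $i$ we build a task $M_i$ in which the promise made on $F_i$ is kept. It behaves like $M$ until a transition would first enter $F_i$, at a history $h$. That transition instead leads to a terminal copy of the last state of $h$, and its reward is increased by $\Phi(h)$.

On every transition of $M_i$, the quantity $r+\Phi(h')$ is the same as in $M$. So the scores of $M_i$ lie in $[0,1]$ and its potential is consistent. The value of a policy $\pi$ in $M_i$ is $J_{F_i}(\pi)$, and the optimal value is at least $J^*+2\varepsilon$.

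Let $\Pi$ contain one optimal policy for each of $M,M_1,\dots,M_K$, extended arbitrarily to the remaining histories. Section 2.2 gives $D\le HA^H/(2\varepsilon)$, so $|\Pi|\le K+1\le A^H$. The learner must succeed on each $M_i$ with probability at least $1-\delta$.

Put $n=K/(2HL)-1/\varepsilon$. Consider a run on $M$ that stops after at most $n$ episodes and returns $\hat\pi$. Its episodes enter at most $nHL$ of the $F_i$. Also $\sum_ip_{F_i}(\hat\pi)\le HL$, so at most $HL/\varepsilon$ indices have $p_{F_i}(\hat\pi)\ge\varepsilon$. These two kinds of index number at most $K/2$ together. Call the other indices *missed*.

If $i$ is missed, then by (2),

$$J_{F_i}(\hat\pi)\le J(\hat\pi)+p_{F_i}(\hat\pi)<J^*+\varepsilon,$$

so $\hat\pi$ is not $\varepsilon$-optimal in $M_i$. Couple the runs on $M$ and $M_i$ by using the same randomness. They coincide as long as no episode enters $F_i$, and hence

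$$\Pr\nolimits_M[\text{the learner stops within $n$ episodes and misses }i]\le\delta .$$

Every run that stops within $n$ episodes misses at least half of the indices. Averaging over $i$ shows that such a run has probability at most $2\delta$. Finally, $K\ge2\varepsilon D/H-1$ gives

$$n\ \ge\ \frac{\varepsilon D}{H^2L}-\frac2\varepsilon ,$$

which is the stated bound. $\square$
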